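# How Many Variables Does an Energy Proxy Need? Reciprocity and State Doubling in ReLU Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

An energy proxy for an asymmetric recurrence can be improved by changing the energy or by adding hidden variables. We determine the limits of both for strongly monotone ReLU recurrences with $n\ge3$ units. The energy is arbitrary, the input couples to it linearly, and the answer is an affine function of the minimizer and the input. Under an explicit generic condition on the weights, arbitrarily small mean squared error on Gaussian inputs requires exactly $n$ variables if an invertible diagonal matrix symmetrizes the weights, and exactly $2n-2$ otherwise. Perturbing one synapse of a generic symmetric network therefore nearly doubles the required state. With $2n-k$ variables, $3\le k\le n$, the optimal Gaussian error is at most $(k/n)^2\|K\|_F^2/\mu^4$, where $K$ is the skew part of the weights and $\mu$ is the monotonicity margin. Explicit networks attain this order at weak coupling under Gaussian inputs, and at fixed coupling under a bounded input law.

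## 1 Introduction

A recurrent network has an energy interpretation when its answer can be obtained by minimizing an input-dependent objective. Symmetric weights supply such an objective directly. Asymmetric weights do not, so one must accept some error or look for an energy on a larger state space.

Anonymous (2027) studies the first option for the recurrence

$$x^{t+1}=[Wx^t+b]_+,\qquad W\in\mathbb R^{n\times n},\quad b\in\mathbb R^n. \tag{1}$$

That paper rescales the coordinates, discards the skew part of the weights, and bounds the error of the resulting quadratic energy. Its lower bounds concern this particular family of proxies. They leave open whether a nonquadratic energy, a learned readout, or a few hidden variables could remove the error.

We show that, for generic weights, none of these changes suffices until the state has almost doubled. We allow every energy of the form $E(z)-z^\top Ub$ and every affine readout. For nondegenerate strongly monotone networks, the number of variables needed for arbitrary accuracy is either $n$ or $2n-2$ (Theorem 4). The size of the asymmetry and the number of asymmetric synapses play no role in this count.

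The obstruction comes from activation changes. On a single activation region the equilibrium is linear, and $n$ variables suffice because the readout can absorb the asymmetry. However, in a state space of dimension $2n-k$, the driven and observed directions overlap in $k$ dimensions. An energy must respond symmetrically on this overlap, and the same overlap must serve every activation region. Two such directions are generically available, but a third forces a nondegenerate network to be symmetrizable.

This argument leads to three contributions:

- **A constraint on all energies.** Every model in our class with $2n-k$ variables obeys $\binom k2$ linear identities on its Jacobian. The identities persist in limits with unbounded input and readout gains (Lemma 2).
- **An exact variable count.** For every strongly monotone network, $2n-2$ variables give arbitrary accuracy. For every nondegenerate one without an invertible diagonal symmetrizer, $2n-3$ variables leave a positive error (Theorem 4).
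- **A sharp worst-case error law.** At a fixed monotonicity margin, the worst-case optimal Gaussian error with $2n-k$ variables is of order $(k/n)^2$ times the squared rotational defect, for $3\le k\le n$ (Theorem 5).

## 2 Related Work

Our question joins two approaches to asymmetric computation: approximating it on the original state space and representing it on a larger one. Tsuchida et al. (2022) give upper bounds for symmetric approximations of contractive equilibria. Anonymous (2027, Proposition 5 and Theorem 2) characterizes exact projected-gradient representations by positive diagonal symmetrizability and gives two-sided error bounds for symmetrized proxies. We ask only that the answer be preserved, and we optimize over the energy and both linear interfaces.

Doubling the state is a classical way to obtain a variational principle (Bateman, 1931). Scurria et al. (2026) use a saddle energy in $2n$ variables to train nonconservative networks. Complementarity problems have bound-constrained reformulations in the state and its slack (Friedlander et al., 1995), and Wright (2001) gives smaller quadratic programs for structured cases. These results establish sufficiency. We know of no earlier result showing that nearly $2n$ variables are necessary for ReLU equilibria.

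The closest lower-bound idea is that of Vu et al. (2026). They show that reciprocity confines the responses of a linear mechanical network, with a prescribed layout of inputs and outputs, to a subspace. The distance to that subspace is an error floor. In our setting the layout is free, so linear targets present no obstruction. We must exclude every layout by comparing activation regions. Our nondegeneracy condition resembles the rank hypothesis in Loewy's (1986) theorem on principal minors.

The upper bounds adapt convex interpolation (Taylor et al., 2017) and the Gaussian Hodge decomposition (Shigekawa, 1986). The fixed-coupling lower bound uses the Cramér–Rao argument and the standard splitting of a random sign into creation and annihilation operators. We prove the versions needed here.

## 3 Energy Models and Reciprocity

We first specify the models being compared, and then identify what a limited number of variables forces and permits.

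### 3.1 Equilibria and energy width

Write $W=S+K$ with $S$ symmetric and $K$ skew-symmetric, and put $M=I-W$. Throughout, we assume strong monotonicity:

$$\mu=\lambda_{\min}(I-S)>0.$$

This holds whenever $\|W\|_2<1$. The equilibrium $x^\star(b)$ is the unique solution of

$$x\ge0,\qquad s=Mx-b\ge0,\qquad x^\top s=0, \tag{2}$$

and it is $\mu^{-1}$-Lipschitz in $b$ (Facchinei & Pang, 2003).

For $A\subseteq\{1,\dots,n\}$, the inputs with $\operatorname{supp}x=A$ and $\operatorname{supp}s=A^c$ form a nonempty open cone. These cones cover almost every input. On the cone of $A$ we have $x^\star(b)=J_Ab$, where $J_A$ is $(M_{AA})^{-1}$ padded with zeros. In particular,

$$J_\varnothing=0,\qquad \|J_A\|_2\le\mu^{-1},\qquad \operatorname{skew}J_A:=\tfrac12(J_A-J_A^\top)=J_AKJ_A^\top. \tag{3}$$

**Definition 1** (Energy model). An energy model of width $m$ is a map

$$f(b)=Vz(b)+Lb+f_0,\qquad z(b)\in\arg\min_{z\in\mathbb R^m}\{E(z)-z^\top Ub\}. \tag{4}$$

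The matrices $U,V,L$, the vector $f_0$, and the proper function $E:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ are arbitrary. The selected minimizer must be a locally bounded Borel function of $Ub$.

The definition allows constraints and nonconvex energies, and it includes all the threshold-linear proxies of Anonymous (2027). Some restriction on the input coupling is needed, since otherwise one could minimize $\|z-x^\star(b)\|_2^2$.

For an input law $\nu$, set

$$\mathcal E_m^\nu(W)=\inf_{f\text{ of width }m}\mathbb E_\nu\|f(b)-x^\star(b)\|_2^2.$$

We omit $\nu$ when it is standard Gaussian. The error is nonincreasing in $m$, and the *energy width* $m_\star(W)$ is the least $m$ with $\mathcal E_m(W)=0$.

A variant of the usual state–slack reformulation is exact at width $2n$. By (2), the equilibrium and its slack minimize

$$\tfrac12\|Mx-s-b\|_2^2+\mu x^\top s\qquad\text{over }x,s\ge0. \tag{5}$$

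Up to a term depending only on $b$, this objective has the form (4). Its quadratic part in $(x,s)$ is at least $\frac12\|s-Mx+\mu x\|_2^2+\frac{\mu^2}2\|x\|_2^2$. Thus (5) is the strongly convex energy of a symmetric ReLU network with $2n$ units.

### 3.2 What a smaller state forces

A *$k$-frame* consists of two orthonormal families $a_1,\dots,a_k$ and $v_1,\dots,v_k$ in $\mathbb R^n$, together with numbers $\lambda_{ij}\in[0,1]$ satisfying $\lambda_{ij}\lambda_{jl}=\lambda_{il}$ for $i<j<l$. Its matrices are

$$Y_{ij}=a_iv_j^\top-\lambda_{ij}a_jv_i^\top,\qquad i<j.$$

The set of $k$-frames is compact. The $Y_{ij}$ are orthogonal in the Frobenius inner product and have squared norms at most two. Hence

$$\sum_{i<j}\langle Y_{ij},B\rangle^2\le2\|B\|_F^2\qquad\text{for every matrix }B. \tag{6}$$

**Lemma 2** (Forced reciprocity). *Let $2\le k\le n$. Every energy model $f$ of width $2n-k$ has a $k$-frame such that each $\langle Y_{ij},\nabla f\rangle$ is constant, where $\nabla f$ is the distributional Jacobian.*

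The identities express equality of the mixed derivatives of the minimum energy. Conversely, a potential along $k$ directions saves $k$ variables.

**Lemma 3** (Realization of a partial potential). *Let $f:\mathbb R^n\to\mathbb R^n$ be Lipschitz. Suppose $a_i^\top f=\partial_{v_i}\phi$ for $1\le i\le k$, where the $a_i$ are linearly independent and $\phi\in C_c^\infty(\mathbb R^n)$. Then $f$ is an energy model of width $2n-k$ with strongly convex $E$.*

Appendix A.1 proves both lemmas.

## 4 Why One Asymmetric Synapse Nearly Doubles the State

Lemma 2 reduces the lower bound to a question about the matrices $J_A$. Call $W$ *nondegenerate* if its off-diagonal entries are nonzero and

$$w_{lr}w_{l'r'}\ne w_{lr'}w_{l'r}\qquad\text{for all distinct }l,l',r,r'. \tag{7}$$

Almost every matrix is nondegenerate, as is almost every symmetric matrix.

**Theorem 4** (Energy-width dichotomy). *Let $n\ge3$ and $\mu>0$. Then $n\le m_\star(W)\le2n-2$. If $W$ is nondegenerate, then*

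$$m_\star(W)=\begin{cases}n,&\text{if }DW=W^\top D\text{ for some invertible diagonal }D,\\ 2n-2,&\text{otherwise.}\end{cases}$$

*The upper bounds use only strongly convex energies.*

The saving of two variables comes from an identity valid on every activation region:

$$e_1^\top J_A(Me_1)=\mathbf 1_{\{1\in A\}}=(M^\top e_1)^\top J_Ae_1. \tag{8}$$

For the lower bound, saving a third variable would produce a 3-frame orthogonal to every $J_A$. Active sets of sizes one and two then determine a diagonal scaling on part of the network. Active sets of sizes three and four extend it to every unit and every edge. Appendix A.3 gives the proof.

For example, let $W$ be a symmetric nondegenerate contraction, so that $m_\star(W)=n$. For every sufficiently small $\varepsilon\ne0$, the matrix $W+\varepsilon e_1e_2^\top$ is still a nondegenerate contraction. It violates the identity $w_{12}w_{23}w_{31}=w_{21}w_{32}w_{13}$ required by a diagonal symmetrizer. Therefore

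$$m_\star(W+\varepsilon e_1e_2^\top)=2n-2.$$

Although the asymmetry is confined to one synapse, correcting it takes $n-2$ additional variables.

Some nondegeneracy assumption is necessary. Adding an isolated unit to a generic network of $n-1$ units gives width $2n-4$ or $2n-3$, which is intermediate for $n\ge5$.

## 5 When Hidden Variables Reduce Error

The dichotomy identifies when the optimal error is positive. We now determine its worst-case size. Put

$$\omega_k=\frac{k(k-1)}{n(n-1)}.$$

For a prime $n\equiv3\pmod4$, let $H$ be the Paley matrix, whose $(l,r)$ entry is the Legendre symbol of $l-r$ modulo $n$. It is skew-symmetric, has off-diagonal entries $\pm1$, and satisfies $H\mathbf 1=0$ and $\|H\|_2=\sqrt n$.

**Theorem 5** (Error with $2n-k$ variables). *Let $3\le k\le n$.*

*(a) Every $W$ with $\mu>0$ satisfies*

$$\mathcal E_{2n-k}(W)\le\omega_k\mu^{-4}\|K\|_F^2.$$

*(b) Let $n\equiv3\pmod4$ be prime and $W=\tau H/\sqrt n$, where $0<\tau\le10^{-5}\omega_k$. Then $\mu=1$ and*

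$$\mathcal E_{2n-k}(W)\ge10^{-5}\omega_k\|K\|_F^2.$$

*(c) Let $C$ be skew-symmetric, with all off-diagonal magnitudes equal to $\eta>0$ and $\|C\|_2\le1/50$. For $W=2C(I+C)^{-1}$, there is a compactly supported input density $\nu$, independent of $k$, such that*

$$10^{-6}\omega_k\|K\|_F^2\le\mathcal E^\nu_{2n-k}(W)\le2\omega_k\|K\|_F^2.$$

The upper bounds make the response a gradient in $k$ randomly chosen coordinates. A pair of units contributes to the bound only when both are chosen, which has probability $\omega_k$. The lower bounds show that arbitrary input and readout directions can improve this only by a constant factor. Their common step is that at least one third of the matrices in any frame are far from symmetric. Appendices A.4–A.6 give the proofs.

Part (b) limits how far the symmetrized proxy can be improved. On this family, the identity-metric proxy is $[b]_+$. Lemma 1 of Anonymous (2027) bounds its mean squared error by $\mathbb E\|K[b]_+\|_2^2\le\|K\|_F^2$. If $k\ge\delta n$, no energy model of width $2n-k$ improves on it by more than a factor $O(\delta^{-2})$.

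Part (c) removes the dependence of the coupling on $k/n$, using inputs that stay away from activation boundaries. Taking $C=H/(50\sqrt n)$ gives one network and one input law with

$$\mathcal E^\nu_{2n-k}(W)=\Theta(k^2/n)\qquad\text{for all }3\le k\le n.$$

Since $\mathbb E_\nu\|x^\star\|_2^2=\Theta(n)$ for this law, models of width at most $1.99n$ have relative error bounded away from zero as $n$ grows.

## 6 Conclusion

For a generic strongly monotone ReLU network, an energy with linear input coupling and affine readout needs exactly $2n-2$ variables to reach arbitrary accuracy. Below that width, the worst-case error grows quadratically with the number of missing variables. These limits hold whatever the shape or curvature of the energy.

Our upper bounds below width $2n$ are approximation results, and they do not control the cost of evaluating the energy. For symmetric ReLU networks with positive-definite quadratic energies, Theorem 4 and (5) place the generic width between $2n-2$ and $2n$. We have not determined which of these three values is correct.

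## A Proofs of the Energy-Width Results

We first prove the two structural lemmas and the Gaussian upper bounds. The remaining sections compare the forced reciprocity identities with the equilibrium response.

### A.1 Reciprocity and realization

*Proof of Lemma 2.* The function $\Phi(b)=\max_z\{z^\top Ub-E(z)\}$ is finite and convex, and $U^\top z(b)$ is a subgradient at $b$. Thus $\Phi$ is locally Lipschitz and $\nabla\Phi=U^\top z$ almost everywhere.

The space $\{(v,a)\in\mathbb R^{2n}:Uv=V^\top a\}$ has dimension at least $k$. In a $k$-dimensional subspace of it, choose an orthonormal basis that diagonalizes the form $\|v\|_2^2$. This basis also diagonalizes $\|a\|_2^2$, so it can be written as

$$(\cos\theta_i\,v_i,\ \sin\theta_i\,a_i),\qquad \pi/2\ge\theta_1\ge\dots\ge\theta_k\ge0,$$

with both families orthonormal. Vectors multiplied by zero are chosen to complete the families, which is possible because $k\le n$.

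Put $g=Vz$ and fix $i<j$. If $\theta_i=\pi/2$, then $V^\top a_i=0$, so $a_i^\top g=0$. If $\theta_j=0$, then $Uv_j=0$, so $\partial_{v_j}g=0$. In either case set $\lambda_{ij}=0$.

Otherwise, both angles lie in $(0,\pi/2)$. We have $\tan\theta_i\,a_i^\top g=\partial_{v_i}\Phi$, and likewise for $j$. Distributional derivatives commute, so

$$\partial_{v_j}(a_i^\top g)=\lambda_{ij}\,\partial_{v_i}(a_j^\top g),\qquad \lambda_{ij}=\frac{\tan\theta_j}{\tan\theta_i}.$$

These choices satisfy $\lambda_{ij}\lambda_{jl}=\lambda_{il}$, with both sides zero when $\theta_i=\pi/2$ or $\theta_l=0$. In every case, $\langle Y_{ij},\nabla f\rangle=\langle Y_{ij},L\rangle$. □

*Proof of Lemma 3.* Choose $\Lambda$ so that $\Phi=\phi+\frac\Lambda2\|b\|_2^2$ is 1-strongly convex. Let $h(b)\in\mathbb R^{n-k}$ list the components of $f(b)$ orthogonal to the $a_i$. The map $\zeta=(\nabla\Phi,h)$ is $\Gamma$-Lipschitz for some $\Gamma>0$. For $z=(p,y)\in\mathbb R^n\times\mathbb R^{n-k}$, define

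$$E(z)=\sup_{c\in\mathbb R^n}\Big\{c^\top p-\Phi(c)+\frac{\|z-\zeta(c)\|_2^2}{2\Gamma^2}\Big\}.$$

This function is $\Gamma^{-2}$-strongly convex. Strong convexity of $\Phi$ gives

$$c^\top\nabla\Phi(b)-\Phi(c)\le b^\top\nabla\Phi(b)-\Phi(b)-\tfrac12\|b-c\|_2^2,$$

so at $z=\zeta(b)$ the supremum is attained by $c=b$. Consequently,

$$E(z)-b^\top p\ge-\Phi(b)+\frac{\|z-\zeta(b)\|_2^2}{2\Gamma^2},$$

with equality at $\zeta(b)$. Hence $\zeta(b)$ is the unique minimizer. The identities $a_i^\top f=v_i^\top(p-\Lambda b)$ and $h=y$ give an affine readout. □

### A.2 Gaussian upper bounds

**Lemma 6** (Distance to partial gradients). *Let $v_1,\dots,v_k$ be orthonormal and let $g_1,\dots,g_k$ be Lipschitz functions on $\mathbb R^n$. Under the standard Gaussian law,*

$$\inf_{\phi\in C_c^\infty}\sum_i\mathbb E(g_i-\partial_{v_i}\phi)^2\le\frac12\sum_{i<j}\mathbb E(\partial_{v_j}g_i-\partial_{v_i}g_j)^2.$$

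*Proof.* Rotate so that $v_i=e_i$. The orthonormal Hermite polynomials satisfy $\partial_ih_\alpha=\sqrt{\alpha_i}\,h_{\alpha-e_i}$. Write $g_i=\sum_\alpha\hat g_{\alpha,i}h_{\alpha-e_i}$, with $\hat g_{\alpha,i}=0$ when $\alpha_i=0$. Put $s_\alpha=(\sqrt{\alpha_i})_{i\le k}$ and $d_\alpha=\operatorname{dist}(\hat g_\alpha,\mathbb Rs_\alpha)$.

The infimum over polynomial $\phi$ equals $\sum_\alpha d_\alpha^2$. Lagrange's identity gives

$$\sum_{i<j}\mathbb E(\partial_jg_i-\partial_ig_j)^2=\sum_\alpha\|s_\alpha\|_2^2\,d_\alpha^2.$$

If $\|s_\alpha\|_2^2\le1$, then $d_\alpha=0$. All other terms have $\|s_\alpha\|_2^2\ge2$. Finally, multiplying a polynomial by expanding smooth cutoffs approximates its gradient in $L^2$. □

To apply the lemma, take linearly independent $a_i$ and put $g_i=a_i^\top x^\star$. Define $f$ by

$$a_i^\top f=\partial_{v_i}\phi,\qquad f-x^\star\in\operatorname{span}\{a_i\}. \tag{9}$$

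Lemma 3 realizes $f$ at width $2n-k$. We obtain the following criterion:

$$(a_i^\top J_Av_j)_{i,j\le k}\text{ is symmetric for every }A\quad\Longrightarrow\quad\mathcal E_{2n-k}(W)=0. \tag{10}$$

In (10), linear independence of each family is enough. Indeed, applying the same change of basis to both families makes the $v_i$ orthonormal and preserves symmetry.

*Proof of Theorem 5(a).* Let both families consist of the coordinate vectors indexed by a $k$-element set $N$. Lemma 6 and (9) give

$$\mathcal E_{2n-k}(W)\le\mathbb E\|(\operatorname{skew}J_A)_{NN}\|_F^2, \tag{11}$$

where $A$ is the random active set. Averaging over $N$ retains each off-diagonal entry with probability $\omega_k$. By (3), $\|\operatorname{skew}J_A\|_F\le\mu^{-2}\|K\|_F$. □

### A.3 The width dichotomy

Orthogonality to all activation Jacobians can be separated into one identity for each set of units.

**Lemma 7** (Path identities). *If $\langle X,J_A\rangle=0$ for every $A$, then every nonempty set $T$ of units satisfies*

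$$\sum_{(l_0,\dots,l_d)\text{ an ordering of }T}X_{l_0l_d}\,w_{l_0l_1}\cdots w_{l_{d-1}l_d}=0. \tag{12}$$

*Proof.* For $\Delta=\operatorname{diag}(\delta)$, put $J(\delta)=(I-\Delta W)^{-1}\Delta$. At the indicator vector of $A$, this equals $J_A$. Wherever the inverse exists,

$$\det(I-\Delta W)\,\langle X,J(\delta)\rangle=-\frac{d}{d\varepsilon}\det\big(I-\Delta(W+\varepsilon X^\top)\big)\Big|_{\varepsilon=0}.$$

The right side is affine in each $\delta_l$ and vanishes on $\{0,1\}^n$, so it vanishes identically. Therefore $\sum_{d\ge0}\langle X,(\Delta W)^d\Delta\rangle=0$ near zero. The coefficient of $\prod_{l\in T}\delta_l$ is the left side of (12). □

*Proof of Theorem 4.* We begin with the upper bounds. If the off-diagonal weights are nonzero, the pairs $(v_1,v_2)=(e_1,Me_1)$ and $(a_1,a_2)=(e_1,M^\top e_1)$ are each independent. Equations (8) and (10) give $\mathcal E_{2n-2}=0$. This extends to every $W$ by density, because

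$$\|x^\star_W(b)-x^\star_{W'}(b)\|_2\le\frac{\|W-W'\|_2\|b\|_2}{\mu\mu'},$$

where $\mu'$ is the margin of $W'$. If $DW$ is symmetric for an invertible diagonal $D$, then every $DJ_A$ is symmetric. Taking $v_i=e_i$ and $a_i=De_i$ in (10) gives $\mathcal E_n=0$.

A model of width below $n$ has a unit vector $a$ for which $a^\top f$ is affine. If such models converged to $x^\star$, compactness would make $a^\top x^\star$ affine for some unit $a$. This contradicts $J_\varnothing=0$ and the invertibility of $J_{\{1,\dots,n\}}$. Thus $m_\star\ge n$.

Now suppose that $W$ is nondegenerate and $\mathcal E_{2n-3}=0$. We construct an invertible diagonal symmetrizer.

**A limiting frame.** Take models of width $2n-3$ converging to $x^\star$ in Gaussian $L^2$, and hence locally in $L^1$. Pass to a subsequence along which their 3-frames converge. By Lemma 2, each $\langle Y_{ij},\nabla x^\star\rangle$ for the limiting frame is a distributional limit of constants, so it is constant. Since $J_\varnothing=0$, the constant is zero. Each $Y_{ij}$ therefore satisfies (12).

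**One and two units.** For these sets, (12) reads

$$X_{ll}=0,\qquad w_{lr}X_{lr}+w_{rl}X_{rl}=0. \tag{13}$$

Every nonzero solution has a nonzero principal $2\times2$ minor. Thus no $Y_{ij}$ has rank one, and all $\lambda_{ij}$ are positive.

Let $\alpha_l,p_l\in\mathbb R^3$ be the $l$th rows of $[a_1,\lambda_{12}a_2,\lambda_{13}a_3]$ and $[v_1,v_2,v_3]$, respectively. Each family of rows spans $\mathbb R^3$. Up to signs, the $(l,r)$ entries of $\lambda_{12}Y_{23},Y_{13},Y_{12}$ are the components of $\alpha_l\times p_r$. Hence (12) holds with the vector entries $X_{lr}=\alpha_l\times p_r$.

If $p_l=0$, then (13) gives $\alpha_l\times p_r=0$ for every $r$, so $\alpha_l=0$. The converse follows in the same way. On $F=\{l:p_l\ne0\}$, the first identity in (13) therefore gives $\alpha_l=d_lp_l$ with $d_l\ne0$. Only paths with both endpoints in $F$ contribute to (12).

Write $\kappa_{lr}=d_lw_{lr}-d_rw_{rl}$. Partition $F$ into classes of parallel vectors $p_l$; there are at least three classes. The second identity in (13) becomes $\kappa_{lr}\,p_l\times p_r=0$. Thus $\kappa_{lr}=0$ between different classes.

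**Edges within a class.** Suppose $l\ne l'$ and $p_{l'}=\beta p_l\ne0$. For $r$ in another class, apply (12) to $\{l,l',r\}$. Paths with endpoints $l,l'$ contribute zero. Using $\kappa_{lr}=\kappa_{l'r}=0$, the other four paths sum to

$$\kappa_{ll'}\,(w_{l'r}-\beta w_{lr})\,p_l\times p_r=0.$$

If $\kappa_{ll'}\ne0$, choosing $r$ and $r'$ from two different other classes contradicts (7). Hence $\kappa$ vanishes on $F\times F$.

**Edges leaving $F$.** Let $t\notin F$, and take $l,r$ in different classes. Applying (12) to $\{l,r,t\}$ gives

$$d_lw_{lt}w_{tr}=d_rw_{rt}w_{tl}.$$

The nonzero number $d_lw_{lt}/w_{tl}$ thus agrees for any two units in different classes, so it is constant on $F$. Call it $d_t$. With this definition, $\kappa_{lt}=0$ for every $l\in F$.

**Edges outside $F$.** Let $t,t'\notin F$ be distinct, and again take $l,r$ in different classes. Applying (12) to $\{l,r,t,t'\}$ gives

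$$d_l(w_{lt}w_{tt'}w_{t'r}+w_{lt'}w_{t't}w_{tr})=d_r(w_{rt}w_{tt'}w_{t'l}+w_{rt'}w_{t't}w_{tl}).$$

Substituting the identities for edges leaving $F$ reduces this to

$$\kappa_{tt'}\,(w_{tl}w_{t'r}-w_{tr}w_{t'l})=0.$$

By (7), $\kappa_{tt'}=0$. Therefore $D=\operatorname{diag}(d_l)$ is invertible and $DW=W^\top D$. □

### A.4 Every frame detects rotation

Call a matrix $Y$ of a frame *detecting* if $\sum_{l<r}(Y_{lr}-Y_{rl})^2\ge1/6$, where the subscripts here denote entries of $Y$.

**Lemma 8** (Detecting matrices). *For $k\ge3$, every $k$-frame has at least $k(k-1)/6$ detecting matrices.*

*Proof.* Label any three indices $1,2,3$ in increasing order. Let $\epsilon$ be the largest value of $\|Y_{ij}-Y_{ij}^\top\|_2$ among their pairs, and put $o_i=a_i^\top v_i$.

For $j=2,3$, we have $Y_{1j}v_j=a_1$ and $Y_{1j}^\top v_j\in\operatorname{span}\{v_1,v_j\}$. Thus $a_1$ is within $\epsilon$ of both planes, which gives $1-o_1^2\le2\epsilon^2$. Also,

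$$|o_i+\lambda_{ij}o_j|=|v_i^\top(Y_{ij}-Y_{ij}^\top)v_j|\le\epsilon.$$

If $\epsilon^2<1/6$, then $|o_1|>2\epsilon$. The pairs $(1,2)$ and $(1,3)$ force $o_2$ and $o_3$ to have the sign opposite to $o_1$ and magnitudes greater than $\epsilon$. This contradicts the inequality for $(2,3)$.

A real skew matrix $B$ satisfies $\sum_{l<r}B_{lr}^2\ge\|B\|_2^2$, since its nonzero singular values occur in pairs. Every triple therefore contains a detecting pair. Each pair belongs to $k-2$ triples, so there are at least $\binom k3/(k-2)=k(k-1)/6$ such pairs. □

### A.5 The Gaussian lower bound

*Proof of Theorem 5(b).* Put $\eta=\tau/\sqrt n$, so that $\omega_k\|K\|_F^2=\eta^2k(k-1)$. Define the first-order response by

$$\xi=W[b]_+,\qquad g_l=[b_l]_++\mathbf 1_{\{b_l>0\}}\xi_l.$$

We first separate $g$ from every model. For a square-integrable vector field $u$ and $l<r$, let $G_{lr}(u)$ be the matrix whose $s$th column is

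$$\mathbb E\big[u\,(b_s-\partial_s)(b_lb_r)\big].$$

This is the weak form of $\mathbb E[b_lb_r\nabla u]$. Each test polynomial $b_lb_rb_s$ with distinct indices occurs three times. Each polynomial $(b_l^2-1)b_r$ occurs once and has squared norm two. Orthogonality gives

$$\sum_{l<r}\|G_{lr}(u)\|_F^2\le3\|u\|_{L^2}^2. \tag{14}$$

Every summand of $g$ depends on at most two coordinates. For a scalar standard Gaussian $t$,

$$\mathbb E[\mathbf 1_{\{t>0\}}(t^2-1)]=0,\qquad \mathbb E[\mathbf 1_{\{t>0\}}t]=\mathbb E[[t]_+(t^2-1)]=(2\pi)^{-1/2}.$$

It follows that

$$G_{lr}(g)=\frac{w_{lr}}{2\pi}(e_le_r^\top-e_re_l^\top).$$

Let $f$ be a model of width $2n-k$ with finite error. Its frame satisfies $\langle Y_{ij},G_{lr}(f)\rangle=0$, by Lemma 2 and $\mathbb E[b_lb_r]=0$. Smooth cutoffs justify the integration by parts because $f\in L^2$. Equations (6) and (14), together with Lemma 8, give

$$6\|g-f\|_{L^2}^2\ge\sum_{i<j}\sum_{l<r}\langle Y_{ij},G_{lr}(g)\rangle^2\ge\frac{\eta^2k(k-1)}{144\pi^2}.$$

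Hence $\|g-f\|_{L^2}\ge\eta\sqrt{k(k-1)}/100$.

It remains to compare $g$ with $x^\star$. Since $\|x^\star\|_2\le\|b\|_2$, two applications of ReLU nonexpansiveness give

$$\|x^\star-[b+\xi]_+\|_2\le\tau^2\|b\|_2.$$

The variable $\xi_l$ is independent of $b_l$. Integrating over $b_l$ between $0$ and $-\xi_l$ gives

$$\mathbb E([b_l+\xi_l]_+-g_l)^2\le\frac{\mathbb E|\xi_l|^3}{3\sqrt{2\pi}}.$$

Since $W\mathbf 1=0$, we may center each $[b_r]_+$ in the sum defining $\xi_l$. The centered variables are independent, with second moments at most one and fourth moments at most three. Thus $\mathbb E\xi_l^4\le3\tau^4$ and $\mathbb E|\xi_l|^3\le3^{3/4}\tau^3$. Using $\tau\le10^{-5}\omega_k$, we obtain

$$\|x^\star-g\|_{L^2}\le(\tau^2+0.6\,\tau^{3/2})\sqrt n\le\eta n\sqrt\tau\le\frac{\eta\sqrt{k(k-1)}}{200}.$$

The triangle inequality gives $\mathbb E\|f-x^\star\|_2^2\ge\eta^2k(k-1)/40000$. □

### A.6 Fixed coupling

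At fixed coupling, the higher-order response need not be small in total. The next lemma shows that it is small between any fixed input and output directions.

**Lemma 9** (Random activation walks). *Let $Z=\operatorname{diag}(\sigma)$ have independent uniform signs. Suppose $C$ has zero diagonal, $|C_{lr}|\le\eta$, and $\|C\|_2\le\gamma$. For unit vectors $a,v$ and $d\ge2$,*

$$\|a^\top(ZC)^dZv\|_{L^2}\le d^2\eta\gamma^{d-1}.$$

*Proof.* Put $\chi_T=\prod_{l\in T}\sigma_l$. The vectors $e_l\chi_T$ form an orthonormal basis of $L^2(\{\pm1\}^n;\mathbb R^n)$, and $Z$ sends $e_l\chi_T$ to $e_l\chi_{T\triangle\{l\}}$. Split $Z=Z_++Z_-$ according to whether $l\notin T$ or $l\in T$. Both parts are contractions.

Set $F_0=Zv$ and $F_j=Z_+CF_{j-1}$. Then $\|F_j\|_{L^2}\le\gamma^j$, and

$$F_j=\sum_{|T|=j+1}F_j(T)\chi_T,\qquad \operatorname{supp}F_j(T)\subseteq T.$$

Consequently,

$$\|Z_-CF_j\|_{L^2}^2=\sum_T\|C_{TT}F_j(T)\|_2^2\le(j\eta)^2\gamma^{2j}.$$

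Induction on $d$ gives

$$(ZC)^dZv=F_d+\sum_{j=0}^{d-1}(ZC)^{d-1-j}Z_-CF_j,$$

and the sum has norm at most $\frac12d(d-1)\eta\gamma^{d-1}$. For the remaining term,

$$a^\top F_d(T)=\sum_{l\in T}\sum_{r\in T\setminus\{l\}}a_lC_{lr}F_{d-1}(T\setminus\{l\})_r.$$

Apply Cauchy–Schwarz to these $d(d+1)$ terms and sum over $T$. This yields $\|a^\top F_d\|_{L^2}^2\le d(d+1)\eta^2\gamma^{2d-2}$. Finally, $\sqrt{d(d+1)}+\frac12d(d-1)\le d^2$ for $d\ge2$. □

*Proof of Theorem 5(c).* Put $\gamma=1/50$. Skew-symmetry gives $\|(I+C)^{-1}\|_2\le1$ and $K=2C(I-C^2)^{-1}$. Hence

$$\|W\|_2\le1/25,\qquad \mu^{-4}\le2,\qquad \omega_k\|K\|_F^2\le4\eta^2k(k-1). \tag{15}$$

**The input law.** Draw $Z$ as in Lemma 9. Independently, draw independent $\rho_1,\dots,\rho_n$ with density $\varphi(t)=2\sin^2(\pi t)$ on $[1,2]$. Put $u=Z\rho$, and let $\nu$ be the law of $b=u-W[u]_+$. Then $x^\star(b)=[u]_+$. With $c=(I+C)b$, direct substitution gives

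$$c=(Z-C)\rho,\qquad \rho=2(I+C)^{-1}x^\star-b.$$

Thus $\rho=Rc$, where $R=(Z-C)^{-1}=\sum_{d\ge0}(ZC)^dZ$.

**The upper bound.** The support of $\nu$ consists of disjoint compact pieces, one for each active set $A$. On each piece, $b$ has conditional mean $\bar b_A$ and conditional covariance at most $(1+\gamma)^2I/4\preceq I$. For a $k$-element set $N$, the affine field

$$(J_Ab)_N-(\operatorname{skew}J_A)_{NN}(b-\bar b_A)_N$$

has symmetric derivative in $b_N$. It is therefore the partial gradient of a quadratic polynomial. Smooth cutoffs combine these polynomials into one $\phi\in C_c^\infty$. Construction (9) then gives (11) under $\nu$, and averaging over $N$ proves the upper bound.

**The lower bound.** Given a model $f$ of width $2n-k$, define

$$\tilde f(c)=2(I+C)^{-1}f(b)-b,\qquad e=\rho-\tilde f(c).$$

The map $\tilde f$ is an energy model of the same width with input $c$, and $\|e\|_2\le2\|x^\star-f\|_2$. Take its frame from Lemma 2.

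Put $\psi_l=-\varphi'(\rho_l)/\varphi(\rho_l)$. These variables are independent and centered, with variance $4\pi^2$. Conditional on $Z$, the density $p$ of $c$ is compactly supported and $C^1$, with $\nabla p=-pR^\top\psi$. Define

$$B_Z=\mathbb E[e\psi^\top\mid Z]\,R.$$

Integration by parts shows that $\langle Y_{ij},B_Z\rangle$ equals $\langle Y_{ij},R\rangle$ minus a constant independent of $Z$. Bessel's inequality gives

$$\|B_Z\|_F^2\le\frac{4\pi^2}{(1-\gamma)^2}\,\mathbb E[\|e\|_2^2\mid Z].$$

Combining these facts with (6), we obtain

$$\mathbb E_\nu\|f-x^\star\|_2^2\ge\frac{(1-\gamma)^2}{32\pi^2}\sum_{i<j}\operatorname{Var}\langle Y_{ij},R\rangle. \tag{16}$$

For a detecting matrix $Y$, the term

$$\langle Y,ZCZ\rangle=\sum_{l<r}C_{lr}(Y_{lr}-Y_{rl})\sigma_l\sigma_r$$

has standard deviation at least $\eta/\sqrt6>2\eta/5$. It is orthogonal to $\langle Y,Z\rangle$. Applying Lemma 9 to the two rank-one terms of $Y$ gives

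$$\|\langle Y,R-Z-ZCZ\rangle\|_{L^2}\le2\eta\sum_{d\ge2}d^2\,50^{1-d}<\eta/5.$$

Therefore $\operatorname{Var}\langle Y,R\rangle\ge\eta^2/25$. Lemma 8 and equations (15)–(16) now yield

$$\mathbb E_\nu\|f-x^\star\|_2^2\ge\frac{(49/50)^2}{4800\pi^2}\,\eta^2k(k-1)\ge10^{-6}\omega_k\|K\|_F^2.\qquad□$$
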